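\documentclass[onecolumn,pre,a4paper]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\1}{\mathbf{1}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ec}{\mathbf{c}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{\bf Spectral Moments of All Orders and Spectral Tails of Correlated Wishart Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The planar equations for doubly correlated Wishart matrices give the
eigenvalue density and the moments of fixed order in the limit of large size.
We prove that the same equations determine, at every finite size, the moments
of every order and the mean density at every point, including the tails and
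the gaps of the spectrum. The formulas are exact up to polynomial factors.
They hold for real and complex matrices, for any aspect ratio, and without
regularity or convergence assumptions on the two correlation matrices.
\end{abstract}

\maketitle

Data correlated both across variables and in time are commonly modelled by
doubly correlated Wishart matrices, for example in finance, signal processing
and lattice simulations \cite{sm,bjw,bj}. An eigenvalue found outside the
predicted spectrum is then read as a signal. To judge its significance one
needs the probability that noise alone produces it.

The ensemble is defined by
\begin{equation}
\ec=\Y\Y^\dagger \ ,\qquad \Y=\C^{1/2}\,\G\,\A^{1/2} \ ,
\label{ens}
\end{equation}
where $\G$ is an $N\times T$ matrix of independent centred Gaussian entries
with $\langle|G_{i\alpha}|^2\rangle=1/T$. The entries are real ($\beta=1$) or
circular complex ($\beta=2$). The correlation matrices $\C$ and $\A$ are
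positive definite. By rotational invariance we may take them diagonal, with
eigenvalues $C_i$ and $A_\alpha$. Let $L\ge1$ be any number such that all of
these lie in $[1/L,L]$. Since $\Y\Y^\dagger$ and $\Y^\dagger\Y$ have the same
nonzero eigenvalues, it is enough to treat $r=N/T\le1$. We study the mean
density and the moments of the eigenvalues $\lambda_i$ of $\ec$:
\begin{equation}
\rho_\ec(\lambda)=\Big\langle\frac1N\sum_i\delta(\lambda-\lambda_i)\Big\rangle
\ ,\qquad
m_{\ec k}=\Big\langle\frac1N\Tr\ec^k\Big\rangle \ .
\end{equation}
No limit is taken in these definitions.

Burda, Jurkiewicz and Wac\l{}aw \cite{bjw}, building on \cite{sm}, summed the
planar diagrams of this ensemble. In terms of
$M_\C(Z)=N^{-1}\sum_iC_i/(Z-C_i)$ and
$M_\A(W)=T^{-1}\sum_\alpha A_\alpha/(W-A_\alpha)$, their result reads
\begin{equation}
y=rM_\C(Z)=M_\A(W)\ ,\qquad z=yZW \ ,
\label{planar}
\end{equation}
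where $y/r$ is the generating function of the limiting moments, in powers of
$1/z$. This describes $m_{\ec k}$ for fixed $k$ and $N,T\to\infty$. Outside the
limiting spectrum it says only that the density tends to zero.

Much has been added since. The limit was proved in \cite{zhang} and its support
was analysed in \cite{ch}. There are theorems on the absence of eigenvalues
outside the support \cite{ps}, on fluctuations \cite{blp}, on local laws and
outliers \cite{yang,wq}, and on approximation at finite size \cite{bbvh,deit}.
They do not give the exponent with which the density decays. Exact expressions
for the moments \cite{hss} and the density \cite{wwg} have the form of sums over
partitions or of multiple integrals.

The closest earlier work concerns large deviations of the extreme eigenvalues.
For $\C=\1_N$ and $\A=\1_T$ the tails are known in detail \cite{mv,for}. With one
nontrivial correlation matrix the exponent was derived in \cite{mai} and proved
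in \cite{hm}. Sums of invariant matrices were treated in \cite{gm}, products at
a physical level of rigour in \cite{mp}, and matrices with a variance profile in
\cite{dgh}. For nontrivial correlations these results describe an extreme
eigenvalue along a convergent sequence of models, with an error $o(N)$ in the
exponent.

Here we determine the exponent with an error of logarithmic order, at every
point and for every pair $\C,\A$. This includes the gaps between bands, points
arbitrarily close to an edge, and correlation matrices with any number of
isolated eigenvalues. To our knowledge neither the exponent in the gaps of the
ensemble (\ref{ens}) nor this uniform accuracy has been obtained before.

Let us first recall what we need about the planar solution. In the variables
$p=1/Z$, $q=1/W$ the equations (\ref{planar}) take the form
\begin{equation}
q=f(p)\equiv\frac1{Tz}\sum_i\frac{C_i}{1-pC_i}\ ,\qquad
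p=g(q)\equiv\frac1{Tz}\sum_\alpha\frac{A_\alpha}{1-qA_\alpha}\ .
\label{pq}
\end{equation}
Their solutions are the stationary points of
\begin{equation}
\Phi(p,q)=\frac1T\sum_i\log|1-pC_i|+\frac1T\sum_\alpha\log|1-qA_\alpha|
+\re(zpq)\ .
\end{equation}
The following facts are proved in \cite{ch} (Propositions 1.1 and 3.1,
Eqs.~(5) and (8), the proof of Proposition 2.1, Theorem 3.1 and Lemma 3.4, where
$\tilde\delta=-p_0$ and $\delta=-q_0$). We apply them to the spectral measures
of the given finite matrices $\C$ and $\A$.

(i) For $\im z>0$ there is exactly one solution $(p_0,q_0)$ with
$\im p_0,\im q_0<0$. We call it physical. It obeys $|p_0|,|q_0|\le L/\im z$, and
there is a probability measure $\bar\rho$ with
$\int\bar\rho(dt)/(z-t)=1/z+p_0q_0/r$. This measure is the limiting spectrum
when all multiplicities in $\C$ and $\A$ are scaled up. In particular it lives
on $[0,4L^2]$.

(ii) The number $\kappa>0$ defined by the first formula below satisfies the
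second:
\begin{equation}
\kappa^2=\frac1{T^2|z|^2}\sum_i\frac{C_i^2}{|1-p_0C_i|^2}
\sum_\alpha\frac{A_\alpha^2}{|1-q_0A_\alpha|^2}\ ,\qquad
(1-\kappa^2)\,|\im p_0|=\frac{\im z}{T|z|^2}
\sum_\alpha\frac{A_\alpha}{|1-q_0A_\alpha|^2}\ .
\label{kappa}
\end{equation}

(iii) The physical solution has a finite boundary value at each $\lambda>0$, and
$\bar\rho$ has a continuous density on $(0,\infty)$. Where this density is
positive, $p_0$ is not real. Outside the support of $\bar\rho$ the physical
solution is real and $\kappa<1$.

The logarithmic potential of $N\bar\rho$ is
\begin{equation}
U(z)\equiv N\int\log|z-t|\,\bar\rho(dt)=N\log|z|+T\Phi(p_0,q_0)\ .
\label{U}
\end{equation}
Indeed, both sides are real parts of analytic functions with derivative
$N/z+Tp_0q_0$, and their difference vanishes as $z\to i\infty$. The
Cauchy--Schwarz inequality applied to (\ref{pq}) gives
$|zp_0q_0|\le\kappa\sqrt r\le1$. Hence
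\begin{equation}
|\nabla U(z)|\le 2T/|z|\ .
\label{lip}
\end{equation}
By monotone convergence, (\ref{U}) and the Lipschitz bound (\ref{lip}) extend to
the positive real axis.

The information about rare eigenvalues is carried by the other solutions of
(\ref{pq}). Let $z=\lambda>0$. The lines $p=1/C_i$ and $q=1/A_\alpha$ cut the
real plane into open rectangles, bounded or not, which we call cells. We show in
Appendix 1 that for $\lambda$ outside the support of $\bar\rho$, the cell of
$(p_0,q_0)$ contains one or two further solutions, and that $\Phi$ is larger
there than at $(p_0,q_0)$. Taking the minimum over these further solutions,
define
\begin{equation}
I(\lambda)=\begin{cases}
\min\Phi(p,q)-\Phi(p_0,q_0) & \lambda\notin\operatorname{supp}\bar\rho\ ,\\
0 & \lambda\in\operatorname{supp}\bar\rho\ .
\end{cases}
\label{I}
\end{equation}
A difference of actions on two sheets of the spectral curve is familiar from
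eigenvalue tunnelling in one-matrix models \cite{david}.

Throughout, $K$ denotes absolute constants which may change from one occurrence
to the next. We put $D(\lambda)=TL(\lambda+1/\lambda)$ for $\lambda>0$ and
$D(z)=TL(|z|+1/\im z)$ for $\im z>0$.

\medskip\noindent
{\bf Theorem 1.} {\it For $\beta=1,2$, all $N\le T$ and all positive definite
$\C,\A$:

(a) for every $\lambda>0$,
\begin{equation}
\Big|\log\rho_\ec(\lambda)+\frac{\beta T}2I(\lambda)\Big|\le K\log D(\lambda)\ ;
\label{main}
\end{equation}

(b) for every $z$ with $\im z>0$, with probability at least $1-1/D(z)$,}
\begin{equation}
\big|\log|\det(z-\ec)|-U(z)\big|\le K\log D(z)\ .
\label{logdet}
\end{equation}

For bounded $L$ and fixed $r$, dividing (\ref{logdet}) by $N$ recovers the planar
law (\ref{planar}). The logarithm in (\ref{main}) cannot be replaced by anything
of smaller order in $T$: for $N=1$ and unit correlation matrices one has
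$I(1)=0$, while $\rho_\ec(1)$ is of order $\sqrt T$.

The moments are expressed directly by the map (\ref{planar}). For $y>0$ let
$Z(y)>\max C_i$ and $W(y)>\max A_\alpha$ be the unique solutions of
$rM_\C(Z)=M_\A(W)=y$, and put
\begin{equation}
\zeta(y)=y\,Z(y)\,W(y)\ .
\end{equation}

\noindent
{\bf Theorem 2.} {\it For $\beta=1,2$, all $N\le T$, all positive definite
$\C,\A$ and every integer $k\ge1$,
\begin{equation}
\Big|\log m_{\ec k}-\frac{\beta T}2\,\min_{x\ge0}
\int_x^{x+2k/(\beta T)}\log\zeta(y)\,dy\Big|\le K\log(2Tk)\ .
\label{mom}
\end{equation}
Moreover, the upper edge of $\bar\rho$ is $\lambda_+=\min\zeta$, and for
$\lambda\ge\lambda_+$}
\begin{equation}
I(\lambda)=\int_{\{\zeta<\lambda\}}\log\frac{\lambda}{\zeta(y)}\,dy\ .
\label{area}
\end{equation}

The bound (\ref{mom}) does not depend on $\C$ or $\A$. It says that, up to a
factor $(2Tk)^{\pm K/k}$, the number $m_{\ec k}^{1/k}$ is the smallest geometric
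mean of $\zeta$ over a window of length $2k/(\beta T)$.

We now prove Theorem 1, leaving three computations to Appendices 1--3. Theorem 2
is derived from it in Appendix 4. We write $a\simeq b$ if
$D^{-K}\le a/b\le D^K$, where $D=D(\lambda)$.

The first step is to single out one singular value of $\Y$ together with its
singular vectors. This is a Kac--Rice argument of the kind used in
\cite{eks,fyo}; for such arguments, determinants of non-invariant matrices were
evaluated to accuracy $e^{o(N)}$ in \cite{bbm}. Write
\begin{equation}
\Y=\sqrt\lambda\,uv^\dagger+\Y'\ ,\qquad u^\dagger\Y'=0\ ,\quad\Y'v=0\ ,
\label{split}
\end{equation}
with unit vectors $u,v$, and let $\ec'=\Y'\Y'^\dagger$, acting on $u^\perp$. Put
$s=\sqrt\lambda$. In the singular bases of $\Y'$, each of its singular values
$s_j$ contributes to the differential of (\ref{split}) the block
$(\delta u_j,\delta v_j)\mapsto(s\delta u_j-s_j\delta v_j,\
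s\delta v_j-s_j\delta u_j)$. The other $T-N$ components of $\delta v$, and the
relative phase if $\beta=2$, are multiplied by $s$. The Jacobian is therefore
$s^{\beta(T-N+1)-1}|\det(\lambda-\ec')|^\beta$. For any $H\ge0$ the area formula
gives
\begin{equation}
\Big\langle\sum_iH\big(\lambda_i;\{\lambda_j\}_{j\ne i}\big)\Big\rangle
=\int_0^\infty d\lambda\ \E_{u,v}\Big[\Omega(\lambda,u,v)\,
\big\langle H(\lambda;\operatorname{spec}\ec')\,
|\det(\lambda-\ec')|^\beta\big\rangle_{\lambda,u,v}\Big]\ .
\label{KR}
\end{equation}
Here $u,v$ are independent and uniform on their spheres, and
$\langle\cdot\rangle_{\lambda,u,v}$ is the Gaussian measure conditioned on the
affine space (\ref{split}). The weight is
\begin{equation}
\Omega(\lambda,u,v)=\frac{\omega_{\beta N}\,\omega_{\beta T}}{2\omega_\beta}
\Big(\frac{\beta T}{2\pi}\Big)^{\beta(N+T-1)/2}
\frac{\lambda^{\beta(T-N+1)/2-1}\ e^{-\beta T\lambda\cE/2}}
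{\big(\det\C\,\det\A\ C_+^{T-1}A_+^{N-1}\big)^{\beta/2}}\ ,
\label{Omega}
\end{equation}
where $\omega_n$ is the area of the unit sphere in $\mathbb R^n$ and
\begin{equation}
C_\pm=u^\dagger\C^{\pm1}u\ ,\qquad A_\pm=v^\dagger\A^{\pm1}v\ ,\qquad
\cE=\frac{C_-}{A_+}+\frac{A_-}{C_+}-\frac1{C_+A_+}\ .
\label{E}
\end{equation}
To obtain (\ref{Omega}), integrate the Gaussian density over $\Y'$. The
compression of $\C^{-1}$ to $u^\perp$ has determinant $C_+/\det\C$, and likewise
for $\A$. With $\hat u=\C^{1/2}u$ and $\hat v=\A^{1/2}v$, the constraints
(\ref{split}) read $\G\hat v=s\C^{-1/2}u$ and $\G^\dagger\hat u=s\A^{-1/2}v$. They
prescribe one column and one row of $\G$ in suitable orthonormal bases. The
solution $\G_0$ of least Frobenius norm has $\|\G_0\|_F^2=\lambda\cE$, the last
term of $\cE$ correcting for the common entry.

Let $P(z)=\det(z-\ec)$. The two estimates on which the proof rests are
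\begin{align}
\Omega(\lambda)\equiv\E_{u,v}\,\Omega(\lambda,u,v)
&\simeq e^{-\beta U(\lambda)-\beta TI(\lambda)/2}\ , \label{est1}\\
\big\langle|P(z)|^4\big\rangle&\le(1-\kappa)^{-28}\,e^{4U(z)}\ . \label{est2}
\end{align}
The first is proved in Appendices 1 and 2, the second in Appendix 3. By (i) and
(ii) we have $1-\kappa\ge D(z)^{-K}$. Thus (\ref{est2}) and Markov's inequality
give the upper bound on $|P(z)|$ in (\ref{logdet}), outside an event of
probability $1/(3D(z))$.

For the lower bound we use the values of $P'$ at the zeros of $P$, an idea taken
from the theory of polynomials with simple zeros \cite{totik}. If two measures
of equal mass on $[0,R]$ have distribution functions differing by at most $d$,
integration by parts shows that
\begin{equation}
\text{their logarithmic potentials at $z$ differ by at most }
\ 2d\,\log\frac{|z|+R}{\im z}\ .
\label{parts}
\end{equation}
Let $Q$ be the monic polynomial of degree $N$ with zeros at the quantiles of
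$\bar\rho$ of orders $(j-\frac12)/N$. By (\ref{parts}),
$|\log|Q(z)|-U(z)|\le K\log D(z)$. With (\ref{lip}) this gives
$|Q(\lambda)|\le|Q(\lambda+i\lambda/T)|\le D(\lambda)^Ke^{U(\lambda)}$. Since
$I\ge0$, the relations (\ref{KR}) and (\ref{est1}) yield, for $R\ge2$,
\begin{equation}
\Big\langle\sum_{i:\ 1/R\le\lambda_i\le R}
\Big|\frac{Q(\lambda_i)}{P'(\lambda_i)}\Big|^\beta\Big\rangle
=\int_{1/R}^R|Q(\lambda)|^\beta\,\Omega(\lambda)\,d\lambda\le(TLR)^K\ .
\label{QP}
\end{equation}
If $R$ is a large enough fixed power of $D(z)$, all eigenvalues lie in $[1/R,R]$
outside an event of probability $1/(3D(z))$. For the largest one this follows
from $\langle\Tr\ec\rangle\le NL^2$. For the smallest one, each row of $\G$ is
within distance $\epsilon$ of the span of the others with probability at most
$K\epsilon\sqrt T$, and the least singular value of $\G$ is at least $N^{-1/2}$
times the least of these distances. Now apply Markov's inequality to (\ref{QP})
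and use the partial fraction expansion
\begin{equation}
\frac{Q(z)}{P(z)}=1+\sum_i\frac{Q(\lambda_i)}{P'(\lambda_i)\,(z-\lambda_i)}\ .
\end{equation}
Outside a further event of probability $1/(3D(z))$ we get
$|Q(z)/P(z)|\le D(z)^K$. This proves part (b).

Part (a) follows from (\ref{KR}) and (\ref{est1}) once we show that, uniformly in
$u$ and $v$,
\begin{equation}
\big\langle|\det(\lambda-\ec')|^\beta\big\rangle_{\lambda,u,v}
\simeq e^{\beta U(\lambda)}\ .
\label{cond}
\end{equation}
The conditioned matrix can be realized as
$\tilde\Y=\C^{1/2}(\G_0+\Pi_{\hat u}\G\,\Pi_{\hat v})\A^{1/2}$, where
$\Pi_{\hat u},\Pi_{\hat v}$ project onto $\hat u^\perp,\hat v^\perp$. Then
$\tilde\Y-\Y$ has rank at most two, so the counting functions of the singular
values of $\tilde\Y$ and $\Y$ differ by at most two. Put
$S=\lambda+\|\Y\|_F^2+\|\tilde\Y\|_F^2$. Since $\cE\le2L^2$, we have
$\langle S^{16}\rangle\le D^K$. For $z=\lambda(1+i\eta)$ with $0<\eta\le1/T$, the
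bounds (\ref{parts}) and (\ref{lip}) give
\begin{equation}
\Big(\frac{\eta\lambda}{3S}\Big)^4\le
\frac{\eta\lambda\,|\det(z-\ec')|}{|P(z)|}
\le\Big(\frac{3S}{\eta\lambda}\Big)^4\ ,\qquad |U(z)-U(\lambda)|\le2\ .
\label{couple}
\end{equation}
Take $\eta=1/T$ and note that $|\det(\lambda-\ec')|\le|\det(z-\ec')|$. The
Cauchy--Schwarz inequality and (\ref{est2}) then give the upper bound in
(\ref{cond}).

For the lower bound we must keep the eigenvalues of $\ec'$ away from $\lambda$.
Choose a fixed power $R$ of $D$ such that $S\le R$ with probability at least
$7/8$. Let $\mathcal B$ be the set of $\Y'$ with $\|\Y'\|_F^2\le R$ for which
$\ec'$ has an eigenvalue within $\epsilon\lambda$ of $\lambda$, where
$\epsilon\le1/2$. The density of $\Y'$ is proportional to
$\exp[-\frac{\beta T}2\|\C^{-1/2}(suv^\dagger+\Y')\A^{-1/2}\|_F^2]$, on a space of
real dimension at most $2T^2$. There is thus $\theta=D^{-K}$ such that, for
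$1\le t\le1+\theta$, the densities of $\Y'$ and $t\Y'$ differ on $\mathcal B$ by at
most a factor two. For fixed $\Y'$, the set of $t\in[1,2]$ with
$t\Y'\in\mathcal B$ has length at most $KN\epsilon$. Averaging over $t$, we find
that $\mathcal B$ has probability at most $KN\epsilon/\theta$. Choose a fixed
negative power $\epsilon$ of $D$ which makes this less than $1/8$, put
$\eta=\epsilon/T$, and decrease $\epsilon$ if necessary so that $D(z)\ge8$.

With probability at least $1/2$ we now have $S\le R$, $\Y'\notin\mathcal B$ and
(\ref{logdet}). On this event
$|\det(z-\ec')|\le(1+T^{-2})^{N/2}|\det(\lambda-\ec')|$, and (\ref{couple}) gives
$|\det(\lambda-\ec')|\ge D^{-K}e^{U(\lambda)}$. This proves (\ref{cond}) and
completes the proof of Theorem 1.

We can now answer the question raised at the beginning. The probability that an
interval $[a,b]\subset(0,\infty)$ contains an eigenvalue lies between
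$\int_a^b\rho_\ec$ and $N\int_a^b\rho_\ec$. Appendix 1 shows that $I$ is Lipschitz
near $\lambda$ with constant $D(\lambda)^K$. Therefore
\begin{equation}
\Big|\log\operatorname{Prob}\big(\operatorname{spec}\ec\cap[a,b]\ne\emptyset\big)
+\frac{\beta T}2\min_{[a,b]}I\Big|
\le K\log\Big[TL\Big(b+\frac1a+\frac1{b-a}\Big)\Big]\ .
\label{gap}
\end{equation}
For Gaussian matrices this supplies the exact exponent in the theorem of
\cite{ps}.

As an illustration take the example of \cite{bjw}: $\C=\1_N$ and
$A_{\alpha\alpha'}=\exp(-|\alpha-\alpha'|/t)$. The eigenvalues of $\A$ lie between
$\tanh\frac1{2t}$ and $\coth\frac1{2t}$. To the right of this interval $M_\A(W)$
tends, as $T\to\infty$, to $(W^2-2W\coth\frac1t+1)^{-1/2}$, which takes every
positive value. At fixed $r$ the function $\zeta$ therefore converges to
\begin{equation}
\zeta_\infty(y)=(y+r)\Big(\coth\frac1t+
\sqrt{\frac1{\sinh^2(1/t)}+\frac1{y^2}}\,\Big)\ .
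\end{equation}
If $2k/(\beta T)\to\ell\in(0,\infty)$, Theorem 2 gives
\begin{equation}
\lim\frac1k\log m_{\ec k}
=\min_{x\ge0}\frac1\ell\int_x^{x+\ell}\log\zeta_\infty(y)\,dy\ .
\end{equation}
Without autocorrelations $\zeta(y)=(y+r)(y+1)/y$. Then (\ref{area}) gives
$\lambda I'(\lambda)=\sqrt{(\lambda-1-r)^2-4r}$, the known exponent of
\cite{mv,for}.

The real and the complex ensemble agree at the planar level. Beyond it they are
related in a simple way, because neither $I$ nor $\zeta$ depends on $\beta$. Up
to the polynomial factors in (\ref{main}) and (\ref{mom}),
\begin{equation}
\rho_\ec^{\rm complex}(\lambda)\approx\big(\rho_\ec^{\rm real}(\lambda)\big)^2\ ,
\qquad
m_{\ec,2k}^{\rm complex}\approx\big(m_{\ec k}^{\rm real}\big)^2\ .
\end{equation}

In summary, the planar equations determine the moments of all orders and the
mean density at all points of a finite correlated Wishart matrix, up to
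polynomial factors. We have not computed those factors. For fixed $k$, or for the
density in a regular part of the bulk, the results quoted above are therefore
more precise than (\ref{mom}) and (\ref{main}). The proof uses Gaussian entries
in an essential way. The prefactors, and covariances which do not factorize into
$\C$ and $\A$, are natural subjects for further work.

\section*{Appendix 1}

Here we solve the variational problem behind (\ref{est1}). Let $(w_i)$ and
$(\tilde w_\alpha)$ be strictly positive probability vectors. Put
$C_\pm=\sum_iw_iC_i^{\pm1}$ and $A_\pm=\sum_\alpha\tilde w_\alpha A_\alpha^{\pm1}$,
define $\cE$ by (\ref{E}), and let
\begin{equation}
F=-T\log C_+-N\log A_+-T\lambda\cE\ ,\qquad
V(\lambda)=\max_{w,\tilde w}\Big[F+\sum_i\log(Nw_i)
+\sum_\alpha\log(T\tilde w_\alpha)\Big]\ .
\label{V}
\end{equation}
The maximum is attained because $F$ is bounded. We shall prove that
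\begin{equation}
V(\lambda)=N\log r-(N+T)-(T-N)\log\lambda+\log(\det\C\det\A)
-2U(\lambda)-TI(\lambda)\ .
\label{VI}
\end{equation}

{\it A maximizer gives two solutions of (\ref{pq}).} The Lagrange equations show
that $A_+C_i/(T\lambda w_i)$ is a real polynomial in $C_i$ of degree at most two,
with constant term one, and similarly for $\tilde w$. Factorizing, we get
\begin{equation}
w_i=\frac{A_+}{T\lambda}\,\frac{C_i}{(1-pC_i)(1-p'C_i)}\ ,\qquad
\tilde w_\alpha=\frac{C_+}{T\lambda}\,
\frac{A_\alpha}{(1-qA_\alpha)(1-q'A_\alpha)}\ ,
\label{w}
\end{equation}
where $p,p'$ are real or complex conjugate, and so are $q,q'$. The multipliers do
not enter the quadratic coefficients, which are given by
\begin{equation}
C_+^2pp'=\frac{C_+A_+}\lambda+1-A_+A_-\ ,\qquad
A_+^2qq'=\frac{rC_+A_+}\lambda+1-C_+C_-\ .
\label{quad}
\end{equation}
Multiply the first formula in (\ref{w}) by $(1-pC_i)(1-p'C_i)C_+/C_i$ and sum over
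$i$. Treat the second in the same way. The result is
\begin{equation}
(1-pC_+)(1-p'C_+)=\frac{rC_+A_+}\lambda+1-C_+C_-\ ,\qquad
(1-qA_+)(1-q'A_+)=\frac{C_+A_+}\lambda+1-A_+A_-\ .
\label{sum}
\end{equation}
By (\ref{quad}) and (\ref{sum}), the monic quadratic polynomials with roots
$\{pC_+,p'C_+\}$ and $\{1-qA_+,1-q'A_+\}$ agree at $0$ and at $1$. They are
therefore equal, and we can choose the labels so that
\begin{equation}
pC_++q'A_+=1\ ,\qquad p'C_++qA_+=1\ .
\label{lin}
\end{equation}
Summing $w_i(1-p'C_i)$ gives $A_+f(p)=1-p'C_+=A_+q$. In the same way $f(p')=q'$,
$g(q)=p$ and $g(q')=p'$. Thus $(p,q)$ and $(p',q')$ both solve (\ref{pq}).

If $p=p'$, then $q=q'$, and (\ref{w}) gives $C_+=A_+f'(p)$ and $A_+=C_+g'(q)$. In
that case $p$ is a multiple fixed point of $h=g\circ f$. Otherwise the two
solutions are distinct. They are either complex conjugate or, by positivity of
the weights, real and in the same cell. We call two distinct solutions with this
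property a matched pair.

{\it Every matched pair gives admissible weights.} For a matched pair,
(\ref{pq}) implies
\begin{equation}
\frac{pq-p'q'}{p-p'}=\frac1{T\lambda}\sum_i\frac{C_i}{(1-pC_i)(1-p'C_i)}>0\ ,
\qquad
\frac{q-q'}{p-p'}=\frac1{T\lambda}\sum_i\frac{C_i^2}{(1-pC_i)(1-p'C_i)}>0\ ,
\end{equation}
and the analogous identities for $\A$. Put $A_+=(p-p')/(pq-p'q')$ and
$C_+=(q-q')/(pq-p'q')$. Then (\ref{w}) defines positive probability vectors with
$\sum w_iC_i=C_+$ and $\sum\tilde w_\alpha A_\alpha=A_+$, and (\ref{lin}) holds.

{\it The value of the functional.} Assume (\ref{w}) and (\ref{lin}); then
(\ref{sum}) holds too. Adding the equations (\ref{sum}), and multiplying the
equations (\ref{lin}), we obtain two expressions for the same quantity:
\begin{equation}
A_+^2qq'+C_+^2pp'=1+C_+A_+\Big(\frac{1+r}\lambda-\cE\Big)=1-C_+A_+(pq+p'q')\ .
\end{equation}
Hence $T\lambda\cE=N+T+T\lambda(pq+p'q')$. When we insert (\ref{w}) into
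(\ref{V}), the terms with $\log C_+$ and $\log A_+$ cancel. The bracket in
(\ref{V}) becomes
\begin{equation}
N\log r-(N+T)(1+\log\lambda)+\log(\det\C\det\A)-T\Phi(p,q)-T\Phi(p',q')\ .
\label{value}
\end{equation}
Consequently, if all fixed points of $h$ are simple, a matched pair exists, and
$V$ is the maximum of (\ref{value}) over matched pairs.

{\it Counting the solutions.} The real rational functions $f$, $g$ and $h$ map the
upper half-plane into itself, and $h(\infty)=g(0)$ is finite. So if $h$ has degree
$n$, it has $n$ simple real poles and increases between them. The function
$h(p)-p$ has $n+1$ zeros, counted with multiplicity. It runs from $-\infty$ to
$+\infty$ on each of the $n-1$ bounded intervals between poles, and this accounts
for all but two zeros. On the left unbounded interval it tends to $+\infty$ at
both ends, and on the right one to $-\infty$ at both ends. The two members of a
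real matched pair lie in the same interval, since $f$ maps $[p,p']$ monotonically
onto $[q,q']$, which contains no pole of $g$.

Suppose the density of $\bar\rho$ is positive at $\lambda$. By (iii) the two
remaining zeros are $p_0$ and its conjugate. All zeros are simple, and the
physical solution and its conjugate form the only matched pair. Now (\ref{U}) and
(\ref{value}) give (\ref{VI}) with $I=0$. By continuity of $U$ and $V$ this
extends to all positive points of the support.

Suppose $\lambda$ is outside the support. By (iii), $p_0$ is real and
$h'(p_0)=\kappa^2<1$, so $h(p)-p$ crosses zero downwards at $p_0$. If the interval
of $p_0$ is bounded, it contains a further zero on each side of $p_0$. If it is
unbounded, it contains one further zero. In either case this exhausts the zeros,
all are simple, and every matched pair lies in this interval. If the two
neighbours of $p_0$ form a matched pair, then $(p_0,q_0)$ lies in their cell. Since
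some matched pair exists, the cell of $(p_0,q_0)$ contains one or two further
solutions. Between $p_0$ and such a solution the point $(p,f(p))$ stays in the
cell, and
\begin{equation}
\frac d{dp}\Phi(p,f(p))=\lambda\,\big(p-h(p)\big)f'(p)
\end{equation}
has the sign of $p-p_0$. Thus $\Phi$ is larger at these solutions than at the
physical one. This justifies the definition (\ref{I}) and shows that
$I(\lambda)>0$. It also shows that the least value of $\Phi(p,q)+\Phi(p',q')$ over
matched pairs is $2\Phi(p_0,q_0)+I(\lambda)$, which proves (\ref{VI}).

Finally, $V$ is a maximum of affine functions of $\lambda$ whose slopes are
bounded by $2TL^2$. Together with (\ref{lip}) and (\ref{VI}), this gives the
Lipschitz bound on $I$ used in (\ref{gap}).

\section*{Appendix 2}

Regard $F$ as a function of $u,v$ through (\ref{E}). Stirling's formula turns
(\ref{Omega}) into
\begin{equation}
\Omega(\lambda)\simeq
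\Big(\frac{e^{N+T}\lambda^{T-N}}{r^N\det\C\det\A}\Big)^{\beta/2}\,
\E_{u,v}\,e^{\beta F/2}\ .
\end{equation}
In view of (\ref{VI}), the estimate (\ref{est1}) is equivalent to
\begin{equation}
\E_{u,v}\,e^{\beta F/2}\simeq e^{\beta V/2}\ .
\label{lap}
\end{equation}
We shall use that $F$ is $D^K$-Lipschitz in $(C_\pm,A_\pm)\in[1/L,L]^4$. We also
need the change of variables on the sphere induced by a positive diagonal matrix
$\w=\operatorname{diag}(w_i)$:
\begin{equation}
\E_uH(u)=\prod_iw_i^{\beta/2}\ \E_u\Big[
H\Big(\frac{\w^{1/2}u}{|\w^{1/2}u|}\Big)\,(u^\dagger\w u)^{-\beta N/2}\Big]\ .
\label{cv}
\end{equation}

{\it Upper bound.} Let $\mathcal S$ be a closed convex set of probability vectors.
If it contains no strictly positive vector, then $(|u_i|^2)\in\mathcal S$ has
probability zero. Otherwise let $w$ maximize $\sum\log w_i$ on $\mathcal S$. By
convexity, $(|u_i|^2)\in\mathcal S$ implies $u^\dagger\w^{-1}u\le N$. Apply
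(\ref{cv}) with $H=1$ and with $\w^{-1}$ in place of $\w$. Markov's inequality then
gives
\begin{equation}
\operatorname{Prob}\big((|u_i|^2)\in\mathcal S\big)\le\prod_i(Nw_i)^{\beta/2}\ .
\end{equation}
The same holds for $v$. Cover $[1/L,L]^4$ by $D^K$ boxes, on each of which $F$
varies by at most one. Each box contributes at most $e^{\beta(V+1)/2}$ to the
left side of (\ref{lap}).

{\it Lower bound.} We first prove an auxiliary statement. Let a family of
traceless diagonal quadratic forms on $\mathbb R^n$ span a space of dimension at
most two. Then, for $0<\epsilon<1$, a uniform unit vector lies within distance
$\epsilon$ of a unit common zero of the forms with probability at least
$\epsilon^m/K$, where $m$ is an absolute constant.

Fix $m\ge3$ with $m(59/60)^{m-1}\le1/2$. If $n\le m$, use the common zero
$(1,\dots,1)/\sqrt n$. If $n>m$, we may enlarge the family so that it is spanned by
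two independent forms $B_1,B_2$. Let $g_1,\dots,g_m$ be independent standard
Gaussian vectors and put $b_j=(B_1(g_j),B_2(g_j))\in\mathbb R^2$. A nonzero
traceless form $B$ of a standard Gaussian vector has $\E B=0$ and
$\E B^4\le15(\E B^2)^2$. By the Cauchy--Schwarz and H\"older inequalities,
\begin{equation}
\operatorname{Prob}(B<0)\ge\frac{(\E|B|)^2}{4\,\E B^2}\ge\frac1{60}\ .
\end{equation}
If the convex hull of the $b_j$ misses the origin, there is an index $j$ with
$\det(b_j,b_l)\ge0$ for all $l$. Conditioning on $b_j$, we see that this has
probability at most $m(59/60)^{m-1}\le1/2$. Brickman's theorem \cite{brick} states
that a pair of real quadratic forms maps the unit sphere of a space of dimension
at least three onto a convex set. Hence, with probability at least $1/2$, the unit
sphere in the span of $g_1,\dots,g_m$ contains a common zero. A uniform point of
that sphere is within $\epsilon$ of this zero with probability at least
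$\epsilon^{m-1}/K$. Unconditionally, such a point is uniform on the sphere of
$\mathbb R^n$. The statement follows.

Now let $(w,\tilde w)$ be a maximizer in (\ref{V}). By (\ref{w}), the identity
matrix is a linear combination of $\w\C^{-1}$, $\w$ and $\w\C$. So the three
traceless matrices
\begin{equation}
N\w\C^j-\Tr(\w\C^j)\,\1_N\ ,\qquad j=-1,0,1\ ,
\end{equation}
span a space of dimension at most two. Their norms are at most $NL$. We view them
as forms on $\mathbb R^{\beta N}$. At a unit common zero $u$ we have
$u^\dagger\w u=1/N$, and the vector $\w^{1/2}u/|\w^{1/2}u|$ has the same values of
$C_\pm$ as the maximizer. Restrict the right side of (\ref{cv}) to the
$\epsilon$-neighbourhood of these zeros, where $\epsilon$ is a sufficiently small
fixed power of $1/D$, and do the same for $v$. There the integrand, including the
prefactors, is at least $e^{\beta V/2}/K$. The auxiliary statement then gives the
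lower bound in (\ref{lap}).

\section*{Appendix 3}

We prove (\ref{est2}). The starting point is the standard Grassmann duality for
characteristic polynomials \cite{bh}. After an exact shift to the physical
solution we bound the dual integrand globally, so that no expansion around the
saddle point is needed.

Let $z_1=z_2=z$ and $z_3=z_4=\bar z$. Let $(p_j,q_j)$ be $(p_0,q_0)$ for $j=1,2$ and
its conjugate for $j=3,4$. Introduce anticommuting variables $\psi_{ia}$ and
$\chi_{\alpha a}$, $a=1,\dots,8$. The Berezin integral is normalized so that
$\int\exp(\sum_{a<b}M_{ab}\psi_a\psi_b)=\Pf M$ for each index $i$ or $\alpha$.
Integrating first over $\chi$, one finds
\begin{equation}
|P(z)|^4=\int\exp\sum_{j=1}^4\Big[z_j\sum_i\psi_{i,2j-1}\psi_{i,2j}
+\sum_\alpha\chi_{\alpha,2j-1}\chi_{\alpha,2j}
+\sum_{i,\alpha}\big(Y_{i\alpha}\psi_{i,2j-1}\chi_{\alpha,2j-1}
+\bar Y_{i\alpha}\psi_{i,2j}\chi_{\alpha,2j}\big)\Big].
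\end{equation}
The $Y_{i\alpha}$ are independent, with variances $C_iA_\alpha/T$. The average of
the factor which contains them is
\begin{equation}
\exp\Big[-\frac1T\sum_{a<b}\Big(\sum_iC_i\psi_{ia}\psi_{ib}\Big)
\Big(\sum_\alpha A_\alpha\chi_{\alpha a}\chi_{\alpha b}\Big)\Big]\ .
\label{quartic}
\end{equation}
The sum runs over all 28 pairs if $\beta=1$, and over the 16 pairs of opposite
parity if $\beta=2$. Let $\Xi$ be the antisymmetric $8\times8$ matrix whose entries
$\xi_{ab}$ for these pairs are independent circular Gaussian variables with
$\E|\xi_{ab}|^2=1/T$. Its remaining entries above the diagonal are zero. Let
$J(d_j)$ be the block diagonal antisymmetric matrix with $d_j$ in position
$(2j-1,2j)$. Decoupling (\ref{quartic}) with $\Xi$ gives the exact identity
\begin{equation}
\big\langle|P(z)|^4\big\rangle=\E\ \prod_i\Pf\big(J(z_j)+C_i\Xi\big)
\prod_\alpha\Pf\big(J(1)-A_\alpha\bar\Xi\big)\ .
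\label{dual}
\end{equation}
For a polynomial $H$ and any complex $\sigma,\tau$ one has
\begin{equation}
\E\,H(\xi,\bar\xi)=\E\Big[H(\xi+\sigma,\bar\xi+\tau)\,
e^{-T(\tau\xi+\sigma\bar\xi+\sigma\tau)}\Big]\ ,
\end{equation}
as one checks on the generating function $e^{x\xi+x'\bar\xi}$. Apply this to
$\xi_j=\xi_{2j-1,2j}$ with $\sigma=-z_jp_j$ and $\tau=q_j$. The right side of
(\ref{dual}) becomes
\begin{equation}
\E\ e^{T\sum_j(z_jp_jq_j-q_j\xi_j+z_jp_j\bar\xi_j)}
\prod_i\Pf\Big(J\big(z_j(1-p_jC_i)\big)+C_i\Xi\Big)
\prod_\alpha\Pf\Big(J(1-q_jA_\alpha)-A_\alpha\bar\Xi\Big)\ .
\label{shifted}
\end{equation}
Every square matrix $B$ obeys $|\det(\1+B)|^2\le\exp(2\re\Tr B+\|B\|_F^2)$. So if
all $|d_j|$ equal $d>0$, and $M$ is antisymmetric, then
\begin{equation}
|\Pf(J(d_j)+M)|\le d^4\exp\Big[\re\sum_j\frac{M_{2j-1,2j}}{d_j}
+\frac1{2d^2}\sum_{a<b}|M_{ab}|^2\Big]\ .
\end{equation}
Insert this bound into (\ref{shifted}). The terms linear in $\xi_j$ and $\bar\xi_j$
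cancel by (\ref{pq}), and the constant factors combine to $e^{4U(z)}$ by (\ref{U}).
We are left with
\begin{equation}
\big\langle|P(z)|^4\big\rangle\le e^{4U(z)}\,
\E\,e^{\frac12(S_1+S_2)\sum_{a<b}|\xi_{ab}|^2},\qquad
S_1=\sum_i\frac{C_i^2}{|z|^2|1-p_0C_i|^2}\ ,\quad
S_2=\sum_\alpha\frac{A_\alpha^2}{|1-q_0A_\alpha|^2}\ .
\end{equation}
The rescaling $\C\to b\C$, $\A\to\A/b$ sends $(p_0,q_0)$ to $(p_0/b,bq_0)$. It leaves
the ensemble, $U$ and $\kappa$ unchanged, and multiplies $S_1$ by $b^2$ and $S_2$
by $b^{-2}$. Since $S_1S_2=T^2\kappa^2$, we may assume $S_1=S_2=T\kappa$. Each of the
at most 28 Gaussian integrals then equals $1/(1-\kappa)$, which proves
(\ref{est2}).

\section*{Appendix 4}

We prove Theorem 2. The solutions of (\ref{pq}) in the cell $p<1/\max C_i$,
$q<1/\max A_\alpha$ are positive. They are exactly the points $(1/Z(y),1/W(y))$
with $\zeta(y)=\lambda$. They lie to the left of all poles of $h$, so by the count
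in Appendix 1 there are at most two of them. The continuous function $\zeta$ tends
to infinity at both ends of $(0,\infty)$. It therefore decreases strictly to its
minimum $\lambda_+$ and then increases strictly.

For $\lambda>\lambda_+$ there are two solutions $y_1<y_2$. By the same count $h$ has
no nonreal fixed point. Hence $(\lambda_+,\infty)$ is outside the support, and one
of the two solutions is the physical one. With $p=1/Z(y)$ and $q=1/W(y)$, define
\begin{equation}
\Psi(y)=\frac1T\sum_i\log(1-pC_i)+\frac1T\sum_\alpha\log(1-qA_\alpha)
+y+y\log\frac{\lambda pq}y\ .
\end{equation}
This function equals $\Phi$ at $y_1$ and $y_2$, and
$\Psi'(y)=\log(\lambda/\zeta(y))$. Integration gives (\ref{area}). By continuity
$I(\lambda_+)=0$, so $\lambda_+$ belongs to the support.

Put $\ell=2k/(\beta T)$. For any window $\mathcal W\subset(0,\infty)$ of length $\ell$
and any $\lambda\ge\lambda_+$, the formula (\ref{area}) gives
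\begin{equation}
\ell\log\lambda-I(\lambda)\le\int_{\mathcal W}\log\zeta(y)\,dy\ .
\end{equation}
Equality holds if $\mathcal W=\{\zeta<\lambda\}$, and the length of this set grows
continuously from zero to infinity with $\lambda$. The term subtracted in
(\ref{mom}) is therefore
\begin{equation}
\Gamma=\max_{\lambda\ge\lambda_+}\Big[k\log\lambda-\frac{\beta T}2I(\lambda)\Big]\ .
\label{Gamma}
\end{equation}

The definitions imply $1/L\le Z\le L(1+r/y)$ and $1/(Ly)\le W\le L(1+1/y)$. Hence
$L^{-2}\le\lambda_+\le4L^2$, and $\zeta(y)\le4L^2y$ for $y\ge1$. By (\ref{area}),
$I(\lambda)\ge\lambda/(8L^2)$ for $\lambda\ge24L^2$. Let $R$ be a sufficiently large
fixed power of $2TLk$. For $\lambda\ge R$ the bracket in (\ref{Gamma}) is then at most
$k\log\lambda_+-\lambda/(64L^2)$.

Split $m_{\ec k}=\int\lambda^k\rho_\ec(\lambda)\,d\lambda$ at $\lambda_+$ and at $R$.
The first part is at most $\lambda_+^k\le e^\Gamma$. By Theorem 1(a), each of the
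other two is at most $(2TLk)^Ke^\Gamma$. Conversely, the maximum in (\ref{Gamma}) is
attained in $[\lambda_+,R]$, where the bracket is $(2TLk)^K$-Lipschitz. Integrating
over a short interval next to the maximizer gives the matching lower bound. Thus
\begin{equation}
|\log m_{\ec k}-\Gamma|\le K\log(2TLk)\ .
\label{momL}
\end{equation}

It remains to remove $L$. The difference in (\ref{mom}) does not change when $\C$ or
$\A$ is multiplied by a constant, so assume $\max C_i=\max A_\alpha=1$. Raise every
eigenvalue smaller than $1/(Tk)$ to $1/(Tk)$. The new matrices admit $L=Tk$.

Each of the traces $\Tr\C^j$, $\Tr\A^j$ grows by a factor between $1$ and $1+1/k$. By
Wick's theorem, $m_{\ec k}$ is a sum, with nonnegative coefficients, of products of
at most $2k$ such traces. So $\log m_{\ec k}$ changes by at most $2$.

For $Z>1$ the sum $\sum_iC_i/(Z-C_i)$ contains the term $1/(Z-1)$, and it grows by at
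most $1/(k(Z-1))$. It therefore also grows by a factor at most $1+1/k$. Multiplying
$Z$ by $1+1/k$ reduces the sum by at least that factor. Hence $Z(y)$, and likewise
$W(y)$, changes by a factor between $1$ and $1+1/k$, and $\Gamma$ changes by at most
$2$. Applying (\ref{momL}) to the new matrices proves (\ref{mom}).

\end{document}
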